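# Active Bipartite Ranking with Deliberate Errors: Exact Sampling Time and the Price of the True Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active bipartite ranking, a learner queries labels until it can return a scoring function whose ROC curve is, with probability $1-\delta$, within $\epsilon$ of the optimal one. Existing algorithms sort their estimates of the posterior $\eta$. We ask whether the order of $\eta$ is the right thing to return, and show that it is not. For Hölder posteriors, under mild conditions, we determine the optimal expected sampling time in the high confidence regime, leading constant included. It equals $\mathcal C(\eta)\epsilon^{-3/2}\log(1/\delta)$, where $\mathcal C(\eta)$ is an explicit functional of the law of $\eta(X)$. Aiming at the true order costs exactly $\sqrt3$ times more. Every optimal policy blurs the order as if uniform noise had been added to $\eta$, and loses $\epsilon/6$ along almost all of the ROC curve. We also compute the entire trade-off between this loss and the sampling time, and give an algorithm, dither-rank, that attains it.

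## 1 Introduction

A lender or a screening programme must often decide which cases to examine first. Given a feature $X$ and a binary label $Y$, the best order is that of the posterior $\eta(x)=\mathbb P(Y=1\mid X=x)$, whose ROC curve dominates all others. Learning an order with a nearly optimal ROC curve is the *bipartite ranking* problem (Clémençon and Vayatis, 2009).

Cheshire et al. (2023) introduced an active version for piecewise constant posteriors, and Cheshire and Clémençon (2026) extended it to Hölder posteriors. The learner chooses where to query labels and when to stop. With probability $1-\delta$, its ROC curve must be within $\epsilon$ of the optimum in sup norm. The algorithms of both papers finish by sorting empirical means.

Many rankings are $\epsilon$-good, however, and what the learner pays for is the evidence that its own ranking is one of them. So *which ranking is the cheapest to certify?* The true order has the largest safety margin, but it is fully exposed to any posterior that swaps two thin layers around a level set of $\eta$. A ranking that interleaves the two layers spends part of the margin to hedge against this. We show that the hedge pays, and determine its optimal form.

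**Our contributions.** Let $f$ be the density of $\eta(X)$, let $p=\mathbb P(Y=1)$, and set
$$
T=\mathcal C(\eta)\,\epsilon^{-3/2}\log(1/\delta),\qquad 
\mathcal C(\eta)=\frac{3}{4p^{3/2}}\int_0^1\frac{t\,f(t)^{3/2}}{\sqrt{1-t}}\,dt .
$$
The following results hold as $\epsilon\to0$, with $\log(1/\delta)$ at least a fixed power of $1/\epsilon$.

- The optimal expected sampling time is $(1+o(1))T$, whatever the dimension.
- If the regret actually incurred must typically be at most $\theta\epsilon$, the optimum becomes $(1+o(1))\Gamma(\theta)T$. The function $\Gamma$ is explicit, and goes from $\Gamma(0)=\sqrt3$ to $\Gamma(1/6)=1$ (Theorems 1 and 2).
- Every policy that attains $T$ mixes the points near each level set of $\eta$ according to one universal profile. Its AUC falls short of the optimum by $(1/6+o(1))\epsilon$ (Theorem 3).

## 2 Background and Preliminaries

**Notation.** We write $\lambda$ for Lebesgue measure on $[0,1]^d$ and $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. We set $v_\pm=\max(\pm v,0)$ and $\gamma=1/\log(1/\epsilon)$.

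**Bipartite ranking.** The feature $X$ is uniform on $[0,1]^d$, so $p=\int\eta\,d\lambda$. A *test* is a measurable map $\phi:[0,1]^d\to[0,1]$. Put
$$F_\eta(\phi)=\int\phi(1-\eta)\,d\lambda,\qquad G_\eta(\phi)=\int\phi\,\eta\,d\lambda .$$
A *cut* of a scoring function $s$ at level $t$ is a test $\mathbf 1\{s>t\}+b\,\mathbf 1\{s=t\}$ with $b\in[0,1]$. With the usual broken line convention, $\mathrm{ROC}(s,\alpha)=G_\eta(\phi)/p$, where $\phi$ is the cut whose false positive rate $F_\eta(\phi)/(1-p)$ equals $\alpha$. By the Neyman–Pearson lemma, $\mathrm{ROC}^*(\alpha)=\mathrm{ROC}(\eta,\alpha)$ is the maximum of $G_\eta/p$ over all tests with that rate. The regret of $s$ is
$$d_\infty(s,\eta)=\sup_{0<\alpha<1}\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha)\}.$$
Define
$$\ell(\varphi,v)=(1-\varphi)v_++\varphi v_-=\tfrac12|v|+(\tfrac12-\varphi)v,\qquad R_t(\phi,\eta)=\int\ell(\phi,\eta-t)\,d\lambda .$$
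Since $\eta-t=(1-t)\eta-t(1-\eta)$, any two tests with $F_\eta(\phi)=F_\eta(\psi)$ satisfy the classical identity
$$
G_\eta(\psi)-G_\eta(\phi)=\frac{R_t(\phi,\eta)-R_t(\psi,\eta)}{1-t},\qquad t<1. \tag{1}
$$
In particular, the ROC deficit of a cut $\phi$ is at most $R_t(\phi,\eta)/(p(1-t))$ for every $t<1$.

**The active learning setting.** At step $i$ the learner picks a point $\xi_i$, possibly at random, and observes a Bernoulli label with mean $\eta(\xi_i)$. At an almost surely finite stopping time $\tau$ it returns a scoring function $\hat s$.

**Assumptions on the posterior.** The learner knows $\beta\in(0,1]$ and $L>0$. The class $\mathcal B$ consists of all $\eta:[0,1]^d\to(0,1)$ with $|\eta(x)-\eta(y)|\le L\|x-y\|_\infty^\beta$. Correctness is required on all of $\mathcal B$. The next two conditions concern only the posterior at which the sampling time is evaluated.

**Assumption 1.** *The variable $\eta(X)$ has a density $f\in L^{3/2}$.*

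**Assumption 2.** *The function $\eta$ is $\beta$-Hölder with a constant smaller than $L$, and is $\beta'$-Hölder for some $\beta'\in(\beta,1]$.*

Given a density, Assumption 1 says exactly that $\mathcal C(\eta)<\infty$. It covers $C^1$ functions with non-vanishing gradient, smooth functions of one variable with non-degenerate critical points, and rescaled Brownian paths. Assumption 2 leaves room to perturb $\eta$ within $\mathcal B$, and is used only in Theorems 2 and 3.

**Policies and fixed confidence regime.** A policy is PAC$(\epsilon,\delta)$ if $\mathbb P_\eta(d_\infty(\hat s,\eta)\le\epsilon)\ge1-\delta$ for all $\eta\in\mathcal B$. We call a sequence of policies *faithful* at $\eta$ if $d_\infty(\hat s,\eta)/\epsilon\to0$ in probability. This is what one obtains by sorting a sufficiently accurate estimate of $\eta$.

**Problem complexity.** At a level $t$ with $f(t)>0$, define
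$$
w_\epsilon(t)=\sqrt{\frac{\epsilon p(1-t)}{f(t)}},\qquad Q(t)=\frac34\,\frac{\epsilon^{3/2}\,t(1-t)}{w_\epsilon(t)^3},
$$
and put $Q=0$ elsewhere. Then $Q$ does not depend on $\epsilon$, and $\mathcal C(\eta)=\int Q$. Next let
$$
A(k)=\begin{cases}1+\dfrac k2,&0\le k\le1,\\[4pt] 3+\dfrac1{2k}-\dfrac4{k+1},&k>1,\end{cases}
\qquad\quad
\Gamma(\theta)=\sup_{k\ge0}\sqrt{\frac{A(k)}{(1+k\theta)^3}} .
$$
The function $A$ is $C^1$ and concave, and increases from $1$ to $3$ with $A'(0)=1/2$. Hence $\Gamma(0+)=\Gamma(0)=\sqrt3$. Moreover $\Gamma(\theta)>1$ for $\theta<1/6$, and $\Gamma(\theta)=1$ for $\theta\ge1/6$.

### 2.1 Related literature

**Comparison to pure exploration with several correct answers.** For finitely many arms, the coefficient of $\log(1/\delta)$ is the value of a game. This was shown by Garivier and Kaufmann (2016) for best arm identification, by Degenne and Koolen (2019) for finite answer sets, and by Poiani et al. (2025) for compact finite-dimensional ones. Jourdan and Degenne (2022) showed that, in linear bandits, the best answer need not be the easiest to verify, and reported gains of about 10% in simulations. The general idea of choosing the answer comes from this line of work. Here both the posterior and the answer are infinite-dimensional, and we solve the game in closed form as $\epsilon\to0$. Our lower bound averages over alternatives, as in Degenne and Koolen. Our algorithm follows the explore-then-verify scheme of Karnin (2016).

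**Comparison to minimax regret treatment choice.** Fractional decisions are known to reduce worst-case regret under ambiguity (Manski, 2022), and piecewise linear rules appear in Montiel Olea et al. (2023). Our mixing profile is of that kind. In ranking, the ambiguity set is produced by the learner's own sampling, and the decisions at all thresholds must come from a single order. Implementing a fraction by a deterministic subset goes back to Dvoretzky et al. (1951).

**Novelty of our results in comparison to Cheshire and Clémençon (2026).** Suppose $f$ is bounded above and away from zero on the range of $\eta$. Their upper bound is then of order $\epsilon^{-1-d/(2\beta)}\log(1/(\epsilon\delta))$. Their lower bound is stated for $d=1$, concerns a modified posterior, and has no factor $\log(1/\delta)$. Theorem 1 retains $\epsilon^{-1-d/(2\beta)}$, up to logarithms, only as an additive term free of $\delta$. Theorem 2 identifies the coefficient of $\log(1/\delta)$ at the given posterior, in every dimension. We know of no earlier sharp constant for active bipartite ranking, nor of any result on what an optimal policy must return.

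## 3 Main Theoretical Results

### 3.1 The dither-rank algorithm

The algorithm estimates $\eta$, blurs the estimate, and verifies the result on fresh labels. It takes a target $\theta\in[0,1/6]$ and an exponent $z\in\{1/2,3/4\}$, and works at precision $\zeta=\gamma^2\epsilon^z$.

**Grid estimates.** The routine $\mathrm{Est}(\zeta,\delta')$ splits $[0,1]^d$ into $K=\lceil(L/\zeta)^{1/\beta}\rceil^d$ equal cubes $C_j$ with centres $x_j$. It queries each centre $n=\lceil\zeta^{-2}\log(2K/\delta')\rceil$ times, and returns the function $\tilde\eta$ equal on $C_j$ to the empirical mean $\tilde\eta_j$. By Hoeffding's inequality, with probability at least $1-\delta'$,
$$
\max_j|\tilde\eta_j-\eta(x_j)|\le\zeta,\quad\text{and hence}\quad\|\tilde\eta-\eta\|_\infty\le2\zeta. \tag{2}
$$
The *fallback* runs $\mathrm{Est}(2^{-i},2^{-i^2-1}\delta)$ for $i=1,2,\dots$. It returns $\tilde\eta$ as soon as $2^{1-i}\le\epsilon(\int\tilde\eta\,d\lambda-2^{1-i})(1-\max\tilde\eta)$.

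**The dither law.** Let $\theta>0$. The continuous function $k\mapsto A'(k)/(3A(k)-kA'(k))$ equals $1/6$ at $0$ and tends to $0$ at infinity. Fix $k$ at which it equals $\theta$, and write $A=A(k)$, $A'=A'(k)$. For $|u|\le1$ put
$$a_k(u)=\max\{1,\min(k|u|,2-|u|)\}.$$
Let $\Phi$ be the distribution function of the symmetric atomless law on $[-1,1]$ with $\Phi(u)=(u+a_k(u))/2$ for $0\le u\le1$. Set
$$
U(u)=\ell(\Phi(u),u),\qquad V(u)=\frac{a_k(u)^2-u^2}4,\qquad\omega^2=\frac{3}{3A-kA'} .
$$
The main case is $\theta=1/6$. There $k=0$, $A=\omega=1$, and the law is uniform.

**Widths.** Given a pilot estimate $\tilde\eta$, put $\tilde p=\int\tilde\eta\,d\lambda-2\zeta$ and $J=[\gamma,1-\gamma]$. A number $w>0$ is *admissible* at $t\in J$ if $w\le\epsilon^{1/4}$ and, for both $g=U$ and $g=V$,
$$
\Psi_g(t,w):=w\int_{|\tilde\eta-t|<w}\Big(g\Big(\frac{\tilde\eta-t}w\Big)+\gamma\Big)d\lambda\ \le\ \omega^2\epsilon\tilde p(1-t)\int_{-1}^1g. \tag{3}
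$$
Let $w_0(t)$ be the infimum of the inadmissible $w>0$. By left continuity of $\Psi_g(t,\cdot)$, every $w\in(0,w_0(t)]$ is admissible. Define
$$
\tilde w(t)=\inf_{t'\in J}\{w_0(t')+\tfrac12|t-t'|\},\qquad \underline w(y)=\inf_{t\in J}\max\{\tilde w(t),|y-t|\}.
$$

**Algorithm 1: dither-rank.**

1. If $\epsilon$ exceeds the absolute constant $\epsilon_0$ of Lemma 3, run the fallback instead.
2. Compute $\tilde\eta=\mathrm{Est}(\zeta,\epsilon^{3+d/\beta})$. Unless $2\gamma\le\tilde\eta\le1-2\gamma$ and $\gamma\inf_J\tilde w\ge3\zeta$, switch to the fallback.
3. Let $Z(x)\in[-1,1]$ be the $\Phi$-quantile of the fractional part of $K^{1/d}x^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$. Let $\hat s(x)$ be the solution $t\in J$ of
$$t+\tilde w(t)Z(x)=\tilde\eta(x).$$
4. Query each $x_j$ another $N_j=n+\lceil\nu_j\log(2/\delta)/K\rceil$ times, where
$$\nu_j=\frac{3(1+\sqrt\gamma)\,\tilde\eta_j}{4A\omega^2\,\epsilon\tilde p\;\underline w(\tilde\eta_j)}.$$
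5. If every new empirical mean is within $2\zeta$ of the corresponding $\tilde\eta_j$, return $\hat s$. Otherwise switch to the fallback.

The equation in line 3 has a unique solution, because $\tilde w$ is $\frac12$-Lipschitz and at most $\epsilon^{1/4}\le\gamma$. The variable $Z$ has law $\Phi$ on each cube. So any cut of $\hat s$ at level $t\in J$ has average $\Phi((\tilde\eta_j-t)/\tilde w(t))$ on $C_j$.

For $\theta=0$ we do not dither. We take $Z=0$, $A=3$, $\omega^2=1/3$ and $V(u)=1-|u|$, and impose (3) only for $g=V$.

### 3.2 Theoretical guarantees for dither-rank

**Theorem 1.** *Dither-rank is PAC$(\epsilon,\delta)$ for all $\epsilon,\delta\in(0,1)$. Let $\eta\in\mathcal B$ satisfy Assumption 1, with $f$ bounded if $z=1/2$. As $\epsilon\to0$, uniformly in $\delta$,*
$$
\mathbb E_\eta[\tau]\le(\Gamma(\theta)+o(1))\,\mathcal C(\eta)\,\epsilon^{-3/2}\log\frac2\delta+O\Big(\epsilon^{-z(2+d/\beta)}\log^{5+2d/\beta}\frac1\epsilon\Big).
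$$
*With probability tending to one, $d_\infty(\hat s,\eta)\le\theta\epsilon$ if $\theta>0$, and $d_\infty(\hat s,\eta)=o(\epsilon)$ if $\theta=0$.*

### 3.3 Sketch proof of Theorem 1

Take $\theta=1/6$ and a level $t$, and measure offsets from $t$ in units of $w=w_\epsilon(t)$. Consider a cube with estimated offset $u\in[-1,1]$ and true offset $v$. The cut keeps a fraction $(1+u)/2$ of this cube, and
$$
\ell\Big(\frac{1+u}2,v\Big)=\frac{1-u^2}4+\frac{(v-u)^2}4-\frac{(|v|-1)^2}4 .
$$
The first term does not depend on the truth, and uses a third of the error budget. The second is proportional to a Kullback–Leibler divergence, so the verification keeps it within the other two thirds. The last term vanishes at $v=\pm1$. The hardest alternatives therefore send the points of the band $\{|\eta-t|\le w\}$ to its two edges, and the lower bound uses these same alternatives. The full proof is in Appendices A and B.

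### 3.4 Lower bound

**Theorem 2.** *Let $\eta\in\mathcal B$ satisfy Assumptions 1 and 2. Consider any sequence of PAC$(\epsilon,\delta)$ policies with $(\epsilon,\delta)\to(0,0)$. For all $\theta\ge0$ and $b<\Gamma(\theta)$,*
$$\mathbb P_\eta\big(d_\infty(\hat s,\eta)\le\theta\epsilon\ \text{ and }\ \tau\le bT\big)\to0 .$$
*In particular $\mathbb E_\eta[\tau]\ge(1-o(1))T$, and faithful policies have $\mathbb E_\eta[\tau]\ge(\sqrt3-o(1))T$.*

The proof is in Appendix C. It needs no relation between $\epsilon$ and $\delta$, and the policies may be tailored to $\eta$. Combining the two theorems gives the exact trade-off.

**Corollary 1.** *Let $\eta\in\mathcal B$ satisfy Assumptions 1 and 2, and let $\epsilon\to0$ with $\log(1/\delta)\ge\epsilon^{-\kappa}$. Here $\kappa>3d/(4\beta)$, or $\kappa>(d/\beta-1)/2$ if $f$ is bounded. The smallest expected sampling time at $\eta$ is asymptotically equivalent to*

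- *$T$, among all PAC$(\epsilon,\delta)$ policies;*
- *$\Gamma(\theta)T$, among those with $\mathbb P_\eta(d_\infty(\hat s,\eta)\le\theta\epsilon)\to1$, for any $\theta>0$;*
- *$\sqrt3\,T$, among faithful ones.*

### 3.5 Every optimal policy dithers

Let $\alpha(t)=\mathbb P(\eta(X)>t\mid Y=0)$, and let $\hat\phi_t$ be the cut of $\hat s$ with false positive rate $\alpha(t)$. For the true order this cut would be $\mathbf 1\{\eta>t\}$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\mathbb E_\eta[\tau]\le(1+o(1))T$. Then the following limits hold in probability.*

*(i) The ROC deficit is $\epsilon/6$ at almost all false positive rates:*
$$\int_0^1\Big|\frac{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(\hat s,\alpha)}\epsilon-\frac16\Big|\,d\alpha\to0 .$$

*(ii) Draw $t$ with density $f$, independently of the policy, and put $u=(\eta-t)/w_\epsilon(t)$. For every continuous $g$ on $[-1,1]$,*
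$$
\frac1{w_\epsilon(t)f(t)}\int_{|u|\le1}g(u)\,\hat\phi_t\,d\lambda\to\int_{-1}^1g(v)\frac{1+v}2\,dv,\qquad
\frac1\epsilon\int_{|u|>1}\ell(\hat\phi_t,\eta-t)\,d\lambda\to0 .
$$

The proof is in Appendix D. The profile $(1+v)/2$ is the one obtained by adding uniform noise of half-width $w_\epsilon(t)$ to $\eta$. Coarsening $\eta$ into tied groups cannot be optimal, since its cuts have step profiles with at most three values.

## 4 Numerical Illustration

The values below come from the formulas, and we report no simulations. The $k$ chosen in Section 3.1 is a stationary point of $A(k)^{1/3}/(1+k\theta)$. This ratio has a concave numerator, so $k$ attains the supremum that defines $\Gamma(\theta)$.

| $k$ | $0$ | $1$ | $2$ | $5$ | $10$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\theta$ | $1/6$ | $1/8$ | $1/16$ | $0.0133$ | $0.0036$ | $0$ |
| $\Gamma(\theta)$ | $1$ | $1.026$ | $1.160$ | $1.416$ | $1.554$ | $1.732$ |

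Giving up $1.3\%$ of the tolerance already saves $18\%$ of the labels, and giving up one sixth saves $42\%$. For $\eta(x)=1/4+x^{(1)}/2$, in any dimension, $\mathcal C(\eta)=(9\sqrt3-11)/2\approx2.29$.

## 5 Discussion and Perspectives

**Moderate confidence.** Our bounds match only when the term in $\log(1/\delta)$ dominates. For fixed $\delta$, the cost of estimating $\eta$ dominates Theorem 1, and we make no claim about sharp constants. The tuning of dither-rank is asymptotic, and we have not optimised $\epsilon_0$.

**Lipschitz posteriors and plateaus.** Theorem 1 includes $\beta=1$, but Assumption 2 excludes it. The hardest alternatives are then constrained by $L$, and we do not determine the constant. Posteriors that are constant on a set of positive volume violate Assumption 1 and are not treated.

## A Proof that dither-rank is PAC$(\epsilon,\delta)$

We assume $\theta>0$ until the last paragraph of Appendix B. Integrals of functions of $u$ are over $[-1,1]$ unless stated otherwise.

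**Lemma 1.** *Let $m_k(u)=-\operatorname{sign}(u)\min(k|u|,2-|u|)$.*

*(i) For $|u|\le1$ and $v\in\mathbb R$, $\ \ell(\Phi(u),v)\le V(u)+(v-u)^2/4$.*

*(ii) We have $\int U=A'/3$ and $\int V=(A-kA')/3$, and both are positive. Consequently*
$$\omega^2\!\int U=\theta,\qquad\omega^2\Big(\int V+\frac23A\Big)=1,\qquad A\omega^2=1+k\theta\in[1,\tfrac32].$$

*(iii) For every $k\ge0$, $\ \frac12\int(a_k+|m_k|)=A(k)$ and $\int(a_k^2-2um_k+u^2)=\frac83A(k)$.*

*Proof.* (i) By symmetry take $u\ge0$, and write $a=a_k(u)\ge1$. The right side equals $(v^2+a^2-2uv)/4$, which is at least $(a|v|-uv)/2$. For $v\le0$ this is $\Phi(u)|v|$. For $v\ge0$ it is $(a-u)v/2\ge(1-\Phi(u))v$.

(ii) and (iii). If $k\le1$, then $a_k=1$ and $m_k=-ku$. The four integrals are then $1/6$, $1/3$, $1+k/2$ and $(8+4k)/3$.

If $k>1$, put $b=2/(k+1)$. On $[0,1/k]$, $[1/k,b]$ and $[b,1]$, the function $a_k$ equals $1$, $ku$ and $2-u$ respectively. The four integrals are
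$$
\frac{b^2}3-\frac1{6k^2},\qquad\frac{1/k-1+k^2b^2}3,\qquad 3+\frac1{2k}-2b,\qquad 8+\frac4{3k}-\frac{16b}3 .
$$
These are the stated values, because $A=3+1/(2k)-2b$, $A'=b^2-1/(2k^2)$ and $kb=2-b$. The consequences follow from the definitions of $k$ and $\omega$. ∎

**Lemma 2.** *The fallback is PAC$(\epsilon,\delta/2)$. For each $\eta\in\mathcal B$, its expected sampling time is $O(\epsilon^{-3-d/\beta}\log(2/\delta))$.*

*Proof.* With probability at least $1-\delta/2$, (2) holds in every round. In the final round $i$, a non-trivial cut $\phi$ of $\tilde\eta$ has a level $t\le\max\tilde\eta$, and $R_t(\phi,\eta)\le\|\tilde\eta-\eta\|_\infty\le2^{1-i}$. By (1) and the stopping rule, the regret is at most $\epsilon$.

Since $p>0$ and $\max\eta<1$, every round $i\ge\log_2(1/\epsilon)+O(1)$ stops unless (2) fails in it. That failure has probability at most $2^{-i^2}$. Round $i$ costs $O(2^{i(2+d/\beta)}(i^2+\log(2/\delta)))$ queries, and summing gives the bound. ∎

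**Lemma 3.** *There is an absolute constant $\epsilon_0>0$ with the following property for $\epsilon\le\epsilon_0$. Fix any pilot that passes line 2, and any $\eta\in\mathcal B$. Let $y_j$ be the point of $[\tilde\eta_j-2\zeta,\tilde\eta_j+2\zeta]$ closest to $\eta(x_j)$, and put $\mathrm{kl}_j=\mathrm{kl}(y_j,\eta(x_j))$. If $K^{-1}\sum_j\nu_j\mathrm{kl}_j\le1$, then $d_\infty(\hat s,\eta)\le\epsilon$.*

*Proof.* All constants in this proof are absolute. Put $D_j=\eta(x_j)-y_j$, so that $|\eta-\tilde\eta_j-D_j|\le3\zeta$ on $C_j$.

From $\underline w(\tilde\eta_j)\le\epsilon^{1/4}$, $\tilde\eta_j\ge2\gamma$ and $A\omega^2\le3/2$ we get $\nu_j\ge\gamma\epsilon^{-5/4}$. Pinsker's inequality then gives $K^{-1}\sum_jD_j^2\le\epsilon^{5/4}/\gamma$. Also $\tilde p\ge\gamma$. For small $\epsilon$ it follows that $p\ge(1-\gamma)\tilde p$, and that the cubes with $|D_j|>\gamma^2$ have total volume at most $\gamma^4\epsilon$.

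Let $\phi$ be a cut of $\hat s$ at a level $t\in J$; all other cuts are trivial. Put $w=\tilde w(t)$ and $u_j=(\tilde\eta_j-t)/w$, and let $r_j\le1$ be the average of $\ell(\phi,\eta-t)$ on $C_j$. Recall that $3\zeta\le\gamma w$. The loss $\ell$ is affine in its first argument, and is $1$-Lipschitz and positively homogeneous in its second.

If $|u_j|<1$, Lemma 1(i) gives
$$
r_j\le w\,\ell\big(\Phi(u_j),u_j+D_j/w\big)+\gamma w\le w\big(V(u_j)+\gamma\big)+\frac{D_j^2}{4w}. \tag{4}
$$
If $|u_j|\ge1$, then $\phi=\mathbf 1\{u_j>0\}$ almost everywhere on $C_j$, and
$$
r_j\le\big(|D_j|-(1-\gamma)|\tilde\eta_j-t|\big)_+\le\frac{D_j^2}{4(1-\gamma)|\tilde\eta_j-t|}. \tag{5}
$$
In both cases the quadratic term is at most $D_j^2/(4(1-\gamma)\underline w(\tilde\eta_j))$.

Consider a cube with $|D_j|\le\gamma^2$. If $|\tilde\eta_j-t|\ge2\gamma^2$, then $|u_j|\ge1$ and $r_j=0$ by (5). Otherwise $t$, $\tilde\eta_j$, $y_j$ and $\eta(x_j)$ are within $O(\gamma^2)$ of each other. Taylor's formula then gives $D_j^2\le(1+O(\gamma))\,2\tilde\eta_j(1-t)\,\mathrm{kl}_j$. So the quadratic term is at most
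$$\frac{1+O(\gamma)}{1+\sqrt\gamma}\cdot\frac23A\omega^2\,\epsilon\tilde p(1-t)\,\nu_j\mathrm{kl}_j .$$
Sum over all cubes, using (3) for $g=V$ and Lemma 1(ii). For small $\epsilon$,
$$
\frac{R_t(\phi,\eta)}{\epsilon\tilde p(1-t)}\le\omega^2\!\int V+\frac{1+O(\gamma)}{1+\sqrt\gamma}\cdot\frac23A\omega^2+\gamma^2\le1-\gamma .
$$
Hence $R_t(\phi,\eta)\le\epsilon p(1-t)$, and (1) concludes the proof. ∎

To prove the PAC property, condition on the pilot. If $\hat s$ has regret above $\epsilon$, Lemma 3 gives $\sum_jN_j\mathrm{kl}_j>\log(2/\delta)$. By Chernoff's bound and the independence of the cubes, line 5 then accepts with probability at most $\exp(-\sum_jN_j\mathrm{kl}_j)\le\delta/2$. The fallback adds at most $\delta/2$. ∎

## B Proof of expected sampling time for dither-rank

Fix $\eta$ as in Theorem 1. The constants $c,C>0$ may now depend on $\eta$ and $k$.

**Proposition 1.** *For small $\epsilon$, every pilot satisfying (2) passes line 2. Uniformly over such pilots,*
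$$K^{-1}\sum_j\nu_j\le(1+o(1))\,\frac{\mathcal C(\eta)\,\epsilon^{-3/2}}{A\omega^3}.$$

*Proof.* It suffices to treat an arbitrary sequence of such pilots with $\epsilon\to0$.

*A uniform bound on the widths.* Since $U,V\le1$, we have $\Psi_g(t,w)\le2w\int_{t-w-2\zeta}^{t+w+2\zeta}f$. For $w\le\epsilon^{1/4}$ this vanishes unless $1-t\ge c$. So if $w\le\epsilon^{1/4}$ is inadmissible at $t$, then
$$
w\int_{t-w-2\zeta}^{t+w+2\zeta}f\ge c\epsilon. \tag{6}
$$
For an interval $I$, Hölder's inequality gives $\int_If\le C|I|^{1/3}$. If $f$ is bounded, then $\int_If\le C|I|$. As $\zeta=o(\epsilon^z)$, (6) yields $\inf\tilde w\ge c\epsilon^z$. This eventually exceeds $3\zeta/\gamma$. The range of $\eta$ is a compact subset of $(0,1)$, so line 2 is passed.

*Domination.* Fix $x$, and put $y=\eta(x)$ and $W=\underline w(\tilde\eta(x))$. Suppose $2W\le\epsilon^{1/4}$. Unfolding the definitions gives $t'\in J$ with $|t'-\tilde\eta(x)|<6W$, and an inadmissible $w<2W$ at $t'$. The interval in (6) then lies in $[y-9W,y+9W]$. Thus $36W^2Mf(y)\ge c\epsilon$, where $Mf$ is the centred Hardy–Littlewood maximal function. In all cases,
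$$\sqrt\epsilon/W\le C\big(1+\sqrt{Mf(y)}\big).$$
The maximal inequality $\|Mf\|_{3/2}\le C\|f\|_{3/2}$ and Hölder's inequality give $\int f\sqrt{Mf}<\infty$. So the right side is integrable in $x$.

*Pointwise limit.* For almost every $x$, the value $y=\eta(x)$ is a Lebesgue point of $f$ with $f(y)>0$. Put $b=\omega\sqrt{p(1-y)/f(y)}$ and fix $b'<b$. Uniformly over $|t'-y|\le4b\sqrt\epsilon$ and $w\le b\sqrt\epsilon$,
$$\Psi_g(t',w)=w^2f(y)\int g+o(\epsilon).$$
Indeed, $g$ extended by zero is Lipschitz, so replacing $\tilde\eta$ by $\eta$ costs $O(\zeta\sqrt\epsilon)$. The term $\gamma$ costs $O(\gamma\epsilon)$, and replacing $f$ by $f(y)$ costs $o(\epsilon)$.

The right side of (3) is $(1+o(1))\,b^2\epsilon f(y)\int g$. So eventually $w_0\ge b'\sqrt\epsilon$ within distance $4b\sqrt\epsilon$ of $y$. Then $\tilde w\ge b'\sqrt\epsilon$ within distance $2b\sqrt\epsilon$ of $y$, and hence $W\ge b'\sqrt\epsilon$. This proves $\limsup\sqrt\epsilon/W\le1/b$.

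The reverse Fatou lemma now gives
$$\limsup\ \sqrt\epsilon\int\frac{\tilde\eta}{\underline w(\tilde\eta)}\,d\lambda\le\frac1{\omega\sqrt p}\int_0^1\frac{t f(t)^{3/2}}{\sqrt{1-t}}\,dt .$$
Since $\tilde p\to p$, the claim follows. ∎

*End of the proof of Theorem 1.* By Lemma 1(ii),
$$\frac1{A\omega^3}=\sqrt{\frac{A}{(1+k\theta)^3}}\le\Gamma(\theta).$$
Lines 2 and 4 use at most $K(2n+1)+\log(2/\delta)K^{-1}\sum_j\nu_j$ queries. The first term is the remainder in the theorem. Under (2), Proposition 1 bounds the second.

Any pilot that passes line 2 has $\nu_j\le1/(\epsilon\zeta)$. So the event that (2) fails contributes $O(\log(2/\delta))$ to the expectation of the second term. Since $N_j\ge n$, the fallback is called with probability at most $2\epsilon^{3+d/\beta}$. By Lemma 2 it also contributes $O(\log(2/\delta))$. This proves the bound on $\mathbb E_\eta[\tau]$.

Under (2), all $D_j$ vanish and $\tilde p\le p$. The first inequalities in (4) and (5), together with (3) for $g=U$, give
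$$R_t(\phi,\eta)\le\Psi_U(t,\tilde w(t))\le\theta\epsilon p(1-t).$$
Hence $d_\infty(\hat s,\eta)\le\theta\epsilon$.

*The case $\theta=0$.* Now $\hat s=\tilde\eta$, and a cut equals $\mathbf 1\{u_j>0\}$ on $C_j$ unless $u_j=0$. The inequality $\ell(\varphi,v)\le1-|u|+(v-u)^2/4$ holds for $\varphi=\mathbf 1\{u>0\}$ and $|u|\le1$. It also holds for every $\varphi\in[0,1]$ when $u=0$. Moreover $\omega^2(\int V+\frac23A)=1$, $A\omega^2=1$ and $1/(A\omega^3)=\sqrt3$. The proofs of Lemma 3 and Proposition 1 therefore apply unchanged.

Finally, under (2), a non-trivial cut at level $t$ has $1-t\ge c$ and $R_t(\phi,\eta)\le2\zeta\int_{t-2\zeta}^{t+2\zeta}f=o(\epsilon)$, uniformly in $t$. ∎

## C Proof of lower bound

Write $\Lambda=\log(1/\delta)$. Let $\mathcal T$ be the set of Lebesgue points of $f$ at which $f>0$. For $t\in\mathcal T$ we have $0<\alpha(t)<1$, and (1) gives
$$
\hat\theta(t):=\frac{\mathrm{ROC}^*(\alpha(t))-\mathrm{ROC}(\hat s,\alpha(t))}\epsilon=\frac{R_t(\hat\phi_t,\eta)}{\epsilon p(1-t)} .
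$$
From now on $\omega>0$ is a free parameter. Put $w=\omega w_\epsilon(t)$, $u(x)=(\eta(x)-t)/w$ and $B=\{|u|\le1\}$. Uniformly over measurable $g$ with $|g|\le1$,
$$
\int_Bg(u)\,d\lambda=wf(t)\Big(\int_{-1}^1g+o(1)\Big),\qquad w^2f(t)=\omega^2\epsilon p(1-t). \tag{7}
$$

A *pattern* is a pair $(a,m)$ of Lipschitz functions on $[-1,1]$ such that
$$a>0,\qquad|m|\le a,\qquad\int m/a=0,\qquad q(u):=a(u)^2-2u\,m(u)+u^2>0 .$$
We extend $q$ by zero outside $[-1,1]$. A pattern moves a point of offset $u$ to $\pm a(u)$, with mean $m(u)$. The resulting mean regret and mean information are measured by
$$
S(t)=\frac1{\epsilon p(1-t)}\Big[w\int_B\Big(\frac{a(u)}2+\big(\tfrac12-\hat\phi_t\big)m(u)\Big)d\lambda+\int_{B^c}\ell(\hat\phi_t,\eta-t)\,d\lambda\Big],
$$
$$
I(t)=\frac{w^2}{2t(1-t)}\sum_{i\le\tau}q(u(\xi_i)).
$$

**Proposition 2.** *For every $t\in\mathcal T$, $\omega>0$, pattern $(a,m)$ and $\rho\in(0,1)$,*
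$$\mathbb P_\eta\big(S(t)\ge1+\rho\ \text{ and }\ I(t)\le(1-\rho)\Lambda\big)\to0 .$$

*Proof.* **Step 1: constructing the alternatives.** Choose $b$ with $1/(2\beta')<b<1/(2\beta)$. Split $[0,1]^d$ into cubes of side $h=1/\lceil\epsilon^{-b}\rceil$. Then $\eta$ oscillates by $o(w)$ on each cube. Also $h^d=o(w)$ and $w=o((\gamma h)^\beta)$.

Let $C_j$ range over the cubes contained in $B$, and let $u_j$ be the value of $u$ at the centre of $C_j$. Put $\chi_j(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus C_j)/(\gamma h)\}$. Draw independent signs $\sigma_j$ with means $m(u_j)/a(u_j)$, independently of the run of the policy. Set
$$\eta_\sigma=\eta+w\sum_j\big(\sigma_ja(u_j)-u_j\big)\chi_j .$$
The perturbation is $O(w)$ and has Lipschitz constant $O(w/(\gamma h))$. Its $\beta$-Hölder constant is thus $O(w/(\gamma h)^\beta)=o(1)$. By Assumption 2, eventually $\eta_\sigma\in\mathcal B$ for every $\sigma$.

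On $\{\chi_j=1\}$ we have $\eta_\sigma-t=w(\sigma_ja(u_j)+o(1))$. These sets cover $B$ up to volume $o(w)$. Indeed, the boundary layers of the cubes have volume $O(\gamma w)$, and the rest of $B$ lies in $\{1-o(1)\le|u|\le1\}$, to which (7) applies.

**Step 2: the output is wrong for most alternatives.** Fix a run with $S(t)\ge1+\rho$. The estimates in this step are uniform over such runs.

As a function of $\sigma$, the quantity $R_t(\hat\phi_t,\eta_\sigma)$ has mean $\epsilon p(1-t)S(t)+o(\epsilon)$. It is a constant plus $O(w/h^d)$ independent terms of size $O(wh^d)$. Its variance is therefore $O(w^3h^d)=o(\epsilon^2)$. With $\sigma$-probability $1-o(1)$,
$$R_t(\hat\phi_t,\eta_\sigma)\ge(1+\rho-o(1))\,\epsilon p(1-t).$$

Similarly, $\lambda(B\cap\{\eta_\sigma>t\})$ has variance $o(w^2)$. Its mean is $(1+o(1))wf(t)$, because $\int m/a=0$. By (7), $\lambda(B\cap\{\eta>t\})$ and $\lambda(B)/2$ also equal $(1+o(1))wf(t)$.

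Let $\psi_0=\mathbf 1\{\eta_\sigma>t\}$, which agrees with $\mathbf 1\{\eta>t\}$ outside $B$. We have $\eta=t+O(w)$ on $B$, and $\int|\eta_\sigma-\eta|\,d\lambda=O(w^2)$. So, with $\sigma$-probability $1-o(1)$,
$$F_{\eta_\sigma}(\psi_0)=F_\eta(\mathbf 1\{\eta>t\})+o(w)=F_\eta(\hat\phi_t)+o(w)=F_{\eta_\sigma}(\hat\phi_t)+o(w).$$
The test $\psi_0$ takes each of the values $0$ and $1$ on about half of $B$. We can thus change it on a subset of $B$ of volume $o(w)$ to get a test $\psi$ with $F_{\eta_\sigma}(\psi)=F_{\eta_\sigma}(\hat\phi_t)$. This test has $R_t(\psi,\eta_\sigma)=o(w^2)=o(\epsilon)$. By (1), $d_\infty(\hat s,\eta_\sigma)>\epsilon$ with $\sigma$-probability $1-o(1)$.

**Step 3: change of measure.** Fix $\sigma$. Let $\mathcal L_\sigma$ be the log-likelihood ratio of $\eta$ to $\eta_\sigma$ at time $\tau$, and let $\mathcal I_\sigma=\sum_{i\le\tau}\mathrm{kl}(\eta(\xi_i),\eta_\sigma(\xi_i))$. The PAC property at $\eta_\sigma$ gives
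$$\mathbb P_\eta\big(d_\infty(\hat s,\eta_\sigma)>\epsilon,\ \mathcal L_\sigma\le(1-\rho/4)\Lambda\big)\le e^{(1-\rho/4)\Lambda}\,\delta=\delta^{\rho/4}.$$

Under $\mathbb P_\eta$, the difference $\mathcal L_\sigma-\mathcal I_\sigma$ is a sum of martingale increments. All the means lie in a fixed compact subset of $(0,1)$. So each conditional variance is at most $C$ times the corresponding term of $\mathcal I_\sigma$.

Keep only the increments for which the running sum of these terms, the current one included, is at most $\Lambda$. This selection is predictable, so the retained sum has second moment at most $C\Lambda$. Chebyshev's inequality gives
$$
\sup_\sigma\ \mathbb P_\eta\big(d_\infty(\hat s,\eta_\sigma)>\epsilon,\ \mathcal I_\sigma\le(1-\rho/2)\Lambda\big)\le\delta^{\rho/4}+\frac{16C}{\rho^2\Lambda}\to0. \tag{8}
$$

**Step 4: averaging over the signs.** The mean of $(\sigma_ja(u_j)-u_j)^2$ is $q(u_j)$, and $q$ is Lipschitz and positive on $[-1,1]$. By Taylor's formula, for every fixed run, the $\sigma$-mean of $\mathcal I_\sigma$ is at most $(1+o(1))I(t)$. If $I(t)\le(1-\rho)\Lambda$, Markov's inequality shows that $\mathcal I_\sigma\le(1-\rho/2)\Lambda$ with $\sigma$-probability at least $\rho/2-o(1)$.

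Combine this with Step 2. Every run in the event of the proposition belongs to the event in (8) with $\sigma$-probability at least $\rho/2-o(1)$. Fubini's theorem and (8) conclude the proof. ∎

**Lemma 4.** *Let $\mathcal K\subset\mathcal T$ be a compact set such that $f|_{\mathcal K}$ is continuous. For a fixed $\omega$ and pattern, uniformly over runs,*
$$\epsilon^{-3/2}\int_{\mathcal K}Q(t)I(t)\,dt\le\Big(\frac38\,\omega^3\!\int q+o(1)\Big)\tau .$$

*Proof.* Write $w(t)=\omega w_\epsilon(t)$. The left side equals
$$\frac38\,\omega^3\sum_{i\le\tau}\int_{\mathcal K}q\Big(\frac{\eta(\xi_i)-t}{w(t)}\Big)\frac{dt}{w(t)}.$$
The function $w(t)/\sqrt\epsilon$ is positive and uniformly continuous on $\mathcal K$. The levels that contribute to one integral lie within $O(\sqrt\epsilon)$ of each other. So $w(t)$ is constant on them up to a uniform factor $1+o(1)$, and each integral is at most $\int q+o(1)$. ∎

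By Lusin's theorem, $\mathcal K$ can be chosen with $\int_{\mathcal K}Q$ arbitrarily close to $\mathcal C(\eta)$.

*Proof of Theorem 2.* Fix $k\ge0$ and $\rho\in(0,1)$. Take $\omega^2=(1+k\theta+2\rho)/A(k)$ and $(a,m)=(a_k,m_k)$. This is a pattern, since $m_k/a_k$ is odd and $um_k\le0$. As $|m_k|\le k|u|$, every $\varphi\in[0,1]$ satisfies
$$\frac{a_k}2+\big(\tfrac12-\varphi\big)m_k\ge\frac{a_k+|m_k|}2-k\,\ell(\varphi,u).$$
By (7) and Lemma 1(iii), $S(t)\ge\omega^2A(k)-k\hat\theta(t)-o(1)$.

Let $\mathcal A=\{d_\infty(\hat s,\eta)\le\theta\epsilon\}$. For each $t\in\mathcal T$, eventually $S(t)\ge1+\rho$ on $\mathcal A$. Proposition 2 and dominated convergence give
$$\mathbb E_\eta\Big[\mathbf 1_{\mathcal A}\int_{\mathcal K}Q(t)\,\mathbf 1\{I(t)\le(1-\rho)\Lambda\}\,dt\Big]\to0 .$$
Apply Lemma 4 with $\int q=\frac83A(k)$. On $\mathcal A$, outside an event of vanishing probability,
$$
\tau\ge(1-\rho-o(1))\sqrt{\frac{A(k)}{(1+k\theta+2\rho)^3}}\ \epsilon^{-3/2}\Lambda\int_{\mathcal K}Q .
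$$
Given $b<\Gamma(\theta)$, we can choose $k$, $\rho$ and $\mathcal K$ so that the right side eventually exceeds $bT$. This proves the first claim. The other two follow by taking $\theta=1$ and by letting $\theta\downarrow0$. ∎

## D Proof of Theorem 3

Take $\omega=1$. Let $I_0(t)$ denote $I(t)$ for the pattern $(1,0)$, which has $q=1+u^2$ and $\int q=8/3$.

**Step 1: almost no level has spare information.** For $\kappa>0$, the pattern $(1+\kappa,0)$ has $S(t)\ge1+\kappa-o(1)$ and $I(t)\le(1+\kappa)^2I_0(t)$. Proposition 2 thus gives $\mathbb E_\eta(1-I_0(t)/\Lambda)_+\to0$ for every $t\in\mathcal T$.

Lemma 4 and the hypothesis give $\mathbb E_\eta\int_{\mathcal K}QI_0/\Lambda\le\mathcal C(\eta)+o(1)$. Therefore
$$\mathbb E_\eta\int_{\mathcal K}Q\,\Big|\frac{I_0}\Lambda-1\Big|\le\int_{\mathcal K^c}Q+o(1).$$
The first term on the right can be made arbitrarily small. So every subsequence has a further subsequence along which $I_0(t)/\Lambda\to1$ in probability for almost every $t\in\mathcal T$. It suffices to prove the theorem along such a subsequence. Fix such a $t$.

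**Step 2: passing to a limit.** Define two random measures on $[-1,1]$ and a random number by
$$
\mu(g)=\frac{w^2}{2t(1-t)\Lambda}\sum_{i\le\tau,\ \xi_i\in B}g(u(\xi_i)),\qquad
\varrho(g)=\frac{\int_Bg(u)\hat\phi_t\,d\lambda}{wf(t)},\qquad
E=\frac{\int_{B^c}\ell(\hat\phi_t,\eta-t)\,d\lambda}{\epsilon p(1-t)} .
$$
By Step 1, $\mu(1+u^2)\to1$ in probability. By (7), $0\le\varrho(g)\le\int g+o(1)$ for continuous $g\ge0$. Also $E\le\hat\theta(t)\le1$ with probability at least $1-\delta$.

The triples $(\mu,\varrho,E)$ are therefore tight for the weak topology. Take any limit in law, denoted by the same letters. It satisfies $\mu(1+u^2)=1$ and $\varrho=\varphi(u)\,du$ with $0\le\varphi\le1$.

Before the limit, any pattern has $S(t)=\frac12\int(a+m)-\varrho(m)+E+o(1)$ and $I(t)=\Lambda\mu(q)$. Apply Proposition 2 and the portmanteau theorem for open sets. Almost surely, the limit satisfies
$$
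\int\Big(\frac a2+\big(\tfrac12-\varphi\big)m\Big)du+E>1\quad\Longrightarrow\quad\mu(q)\ge1. \tag{9}
$$
This holds simultaneously for the countably many patterns $a=1+\kappa g$, $m=\kappa ha$. Here $g$ and $h$ are polynomials with rational coefficients, $\int h=0$, and $\kappa>0$ is a sufficiently small rational.

**Step 3: identifying the limit.** Suppose $E>0$, and take $g=-1$, $h=0$ and $\kappa<\min(E,1)$. Then the premise of (9) holds while $\mu(q)<1$. Hence $E=0$.

Letting $\kappa\downarrow0$ in (9) now gives
$$\int g>\int(2\varphi-1)h\quad\Longrightarrow\quad\mu(g)\ge\mu(uh).$$
By uniform approximation this extends to all continuous $g,h$ with $\int h=0$, and to equality in the premise.

Taking $h=0$ shows that $\mu(g)=0$ whenever $\int g=0$. So $\mu$ is a positive multiple of Lebesgue measure. Next take $g$ constant, with equality in the premise. This gives $\int(2\varphi-1-u)h\ge0$ for every continuous $h$ with $\int h=0$. Thus $2\varphi-1-u$ is almost everywhere constant. Since $0\le\varphi\le1$ near $u=\pm1$, the constant is zero.

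Every limit therefore has $E=0$ and $\varphi(u)=(1+u)/2$. Hence $(\varrho,E)$ converges in probability to these values. Integrating over $t$ proves (ii).

**Step 4: the regret.** By (7),
$$\hat\theta(t)=\int u_+\,du-\varrho(u)+E+o(1)\ \longrightarrow\ \frac12-\frac13=\frac16$$
in probability. The change of variable $\alpha=\alpha(t)$ turns the integral in (i) into
$$\int_0^1\Big|\hat\theta(t)-\frac16\Big|\,\frac{(1-t)f(t)}{1-p}\,dt .$$
With probability at least $1-\delta$, we have $0\le\hat\theta\le1$ on all of $\mathcal T$. Dominated convergence proves (i). ∎
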